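# Beyond Determinant Doubling: Minimax Movement Costs for Graph-Structured Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A system tuned against many competing criteria pays a price whenever its parameters move. Cortes, Mansour and Mohri (2026) model this as a bandit problem on $[0,1]^k$ with $k$ linear criteria and an $\ell_1$ movement cost of weight $\lambda$. Each criterion has dimension at most $d$ and depends on at most $\Delta$ coordinates. They prove a regret bound of $\widetilde O(kd\sqrt T+\lambda k^2d)$. In the same model, we improve this bound to

$$
\widetilde O\Big(k\Big[d\sqrt T+\min\big\{\lambda\Delta d,\sqrt{\lambda dT}\big\}+\min\big\{\lambda kd,\ (\lambda d^3)^{1/4}\sqrt T,\ (\lambda\Delta d^2T)^{2/5}\big\}\Big]\Big).
$$

Capped at the trivial value $kT$, this rate is minimax optimal up to logarithmic factors for all $k$, $\lambda$ and $T$, whenever $3\le\Delta\le k$ and $2\le d=O(\Delta)$. For bounded dimension and degree, we obtain the minimax rate on every connected graph. There, a term of order $k(\lambda T)^{2/5}$ can dominate, even on a path.

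## 1 Introduction

A large learning system may expose thousands of continuous parameters, such as thresholds and budgets, and be judged by equally many criteria. Each criterion typically depends on a few parameters. Exploring new configurations is needed to learn, but each change has an operational cost. How should the total cost grow with the size of the system?

Cortes, Mansour and Mohri (2026), henceforth CMM, formalize this question as a graph-structured linear bandit with movement costs. Their algorithm, LazyGraphLinUCB, recomputes the state whenever the covariance determinant of some criterion doubles. Their main guarantee (Theorem 4) is

$$
\mathsf{Reg}_T\le\widetilde O\Big(\sqrt T\sum_i d_i+\lambda k^2d\Big). \tag{1}
$$

Their lower bound concerns only the first term. The second is quadratic in $k$, and it makes (1) vacuous once $\lambda kd\ge T$. They also state a movement term $\lambda\Delta kd$ for an asynchronous variant (Theorem 7). That result assumes that local re-optimization reaches a global minimizer.

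We show that, with no such assumption, the cost of movement per criterion is governed by two quantities:

$$
\mathsf{Loc}=\min\big\{\lambda\Delta d,\ \sqrt{\lambda dT}\big\},\qquad
\mathsf{Glob}=\min\big\{\lambda kd,\ (\lambda d^3)^{1/4}\sqrt T,\ (\lambda\Delta d^2T)^{2/5}\big\}.
$$

The first is the cost of moving neighborhoods. The second arises because a local change can break the agreement between neighboring criteria, while restoring that agreement can require moving much of the system.

**Contributions.** We make three contributions. First, we give an update rule that moves only when the accumulated cost of outdated estimates reaches the price of a move (Theorem 4). Second, we combine it with a calibration phase made of local moves, and obtain regret $\widetilde O(\sqrt T\sum_id_i+k\,\mathsf{Loc}+k\,\mathsf{Glob})$ (Theorem 6). Up to logarithms this is never larger than (1), and it can be polynomially smaller. Third, we prove a matching lower bound (Theorem 7), which for bounded dimension and degree holds on every connected graph (Corollary 13).

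The table shows the regret per criterion for bounded $d$ and $\Delta$ and $k=\sqrt T$, with logarithms omitted.

| Movement weight | CMM, bound (1) | Uniform batching | This paper (optimal) |
|---|---|---|---|
| $\lambda=T^{1/4}$ | $T^{3/4}$ | $T^{5/8}$ | $T^{1/2}$ |
| $\lambda=T^{1/2}$ | $T$ | $T^{3/4}$ | $T^{3/5}$ |

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds. One probabilistic lemma is proved in Appendix A.

## 2 Related Work

**Graph-structured objectives.** The model and the use of one optimistic estimator per criterion come from CMM, who extend the binary framework of Awasthi et al. (2024). To our knowledge, (1) is the best published guarantee for the general model. Sums of locally observed rewards also appear, without movement costs, in multi-agent bandits (Verstraeten et al., 2020; Jin et al., 2024).

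**Linear bandits with rare updates.** The confidence sets and determinant doubling are due to Abbasi-Yadkori et al. (2011). For a single objective, $B$ uniform batches give regret $\widetilde O(d\sqrt T+dT/B)$ (see Gu et al., 2021). Applying that argument to each criterion gives a movement term $k\sqrt{\lambda dT}$. This is the middle column of the table, and we regard it as a baseline.

Our trigger is related to that of Wang et al. (2020), who multiply elapsed time by information gain to schedule communication. Desautels et al. (2012) reduce uncertainty in an initial phase to allow longer batches. Our calibration builds on their idea, but it uses only local moves and controls the uncertainty of every subset of criteria.

Algorithms with $O(\log\log T)$ batches (Ruan et al., 2021) limit policy updates rather than moves. Each batch plays a whole experimental design, which here may contain $\sum_id_i$ states.

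**Switching and movement costs.** Dekel et al. (2014) and Koren et al. (2017) treat adversarial losses. Simchi-Levi and Xu (2019) treat stochastic bandits with a switching budget. Their bounds depend on the number of arms or on covering numbers, which are exponential in $k$ in our setting.

**Estimating the optimal value.** Our lower bound uses an action set whose optimal value is hard to estimate. Value estimation is studied on the ball by Maiti et al. (2026), and on the cube and other sets in arXiv:2612.11476. We need hardness to persist when a few directions are sampled very often. We prove this with a random code, following the soft-covering idea of Wyner (1975) and Han and Verdú (1993).

## 3 Problem Setup

**Notation.** The criteria are the vertices $[k]$ of a known undirected graph. The neighborhood $\mathcal N(i)$ includes $i$ and has size at most $\Delta$. The notation $\widetilde O$ hides factors polylogarithmic in $k,d,T$ and $1/\delta$.

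### 3.1 Graph-structured loss

Criterion $i$ has a known continuous feature map $\phi_i\colon[0,1]^k\to\mathbb R^{d_i}$ that depends only on the coordinates in $\mathcal N(i)$. It also has an unknown parameter $\theta_i$. We assume $1\le d_i\le d$ and write $D=\sum_id_i$.

At round $t$ the learner chooses $s_t\in[0,1]^k$ and observes, for every $i$,

$$
y_{t,i}=\mu_i(s_t)+\eta_{t,i},\qquad \mu_i(s)=\langle\phi_i(s),\theta_i\rangle .
$$

We normalize so that $\|\phi_i(s)\|_2\le1$, $\|\theta_i\|_2\le1$, and each $\eta_{t,i}$ is $1$-sub-Gaussian given the past. Other constant bounds are handled by rescaling. The upper bounds allow arbitrary correlation of the noise across criteria.

### 3.2 Objective: regret with movement costs

Let $L=\sum_i\mu_i$, let $s^*$ minimize $L$, and let $s_0$ be any initial state. The regret is

$$
\mathsf{Reg}_T=\sum_{t=1}^T\big(L(s_t)-L(s^*)\big)+\lambda\sum_{t=1}^T\|s_t-s_{t-1}\|_1 .
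$$

A learner that never moves has regret at most $2kT$. When $\lambda>T$, this already meets all our upper bounds. We therefore assume $0<\lambda\le T$ in Sections 4 and 5.

## 4 Algorithm: Priced Graph-LinUCB

### 4.1 Algorithm Description

For each criterion, maintain $V_i=I+\sum_\tau\phi_i(s_\tau)\phi_i(s_\tau)^\top$ and $\widehat\theta_i=V_i^{-1}\sum_\tau\phi_i(s_\tau)y_{\tau,i}$, summing over past rounds. The *uncertainty* $u_i(s)=\|\phi_i(s)\|_{V_i^{-1}}$ is at most $1$ and never increases. Set

$$
\beta_i=1+\sqrt{2\log(k/\delta)+d_i\log(1+T)},\qquad \gamma_i=1+d_i\log_2(1+T),
$$

and let $\beta=\max_i\beta_i$, $\gamma=\max_i\gamma_i$ and $\Gamma=\sum_i\gamma_i$.

**Algorithm 1 (PricedGraphLinUCB).** Repeat the following *epoch* until the horizon is reached.

1. *Optimistic state.* Choose $s$ minimizing
$$\mathrm{LCB}(s)=\sum_i\max\big\{-1,\ \langle\phi_i(s),\widehat\theta_i\rangle-\beta_iu_i(s)\big\}.$$
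2. *Stale criteria.* Freeze $u_i=u_i(s)$ and $w_i=\min\{1,\beta_iu_i\}$. Let $A(h)=\{i:hu_i^2\ge1\}$.
3. *Priced trigger.* Play $s$ for $h$ rounds, where $h$ is the least integer with
$$h\sum_{i\in A(h)}w_i\ge\lambda k .$$
If no such $h$ fits in the remaining rounds, play $s$ until the end.

The set $A(h)$ consists of the criteria whose determinant has doubled after $h$ rounds. LazyGraphLinUCB moves essentially as soon as this set is nonempty. Algorithm 1 waits until these criteria could have cost about as much as a move.

### 4.2 Theoretical Analysis

#### 4.2.1 Key Lemmas

**Confidence Sets.** The first lemma is Theorem 2 of Abbasi-Yadkori et al. (2011), combined with Cauchy–Schwarz and a union bound over $i$.

**Lemma 1 (Confidence Bounds).** *With probability at least $1-\delta$, at every round and for all $i$ and $s$, we have $|\langle\phi_i(s),\widehat\theta_i\rangle-\mu_i(s)|\le\beta_iu_i(s)$.*

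Call this event $\mathcal E$. By the matrix determinant lemma, playing $s$ for $h$ rounds multiplies $\det V_i$ by $1+hu_i(s)^2$. Also, $1\le\det V_i\le(1+T)^{d_i}$. Hence, over any disjoint periods of constant play, with $u_i$ evaluated at the start of each period,

$$
\sum_{\text{periods}}\log_2(1+hu_i^2)\le\gamma_i-1. \tag{2}
$$

The next two lemmas allow Algorithm 1 to start after an arbitrary initial phase whose observations it retains. Let $M$ be the number of epochs ended by the trigger.

**Lemma 2 (Regret of the Epochs).** *On $\mathcal E$, the regret incurred in the epochs, including movement, is at most*

$$
3\sqrt T\sum_i\beta_i\sqrt{\gamma_i}+5\lambda k(M+1).
$$

*Proof.* On $\mathcal E$, the $i$-th term of $\mathrm{LCB}$ is at most $\mu_i$ everywhere. At the chosen state it is at least $\mu_i-2w_i$. Therefore

$$
L(s)-L(s^*)\le L(s)-\mathrm{LCB}(s)\le2\sum_iw_i .
$$

Consider an epoch of length $h$, and split the criteria according to membership in $A(h-1)$.

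If $A(h-1)$ is nonempty, then $h\ge2$. The trigger did not fire at $h-1$, so

$$
2h\sum_{i\in A(h-1)}w_i\le4(h-1)\sum_{i\in A(h-1)}w_i<4\lambda k.
$$

The move that opens the epoch costs at most $\lambda k$. There are at most $M+1$ epochs, which gives the second term.

If $i\notin A(h-1)$, then $hu_i^2<2$, and so $hu_i^2\le2\log_2(1+hu_i^2)$. Fix $i$ and sum over the epochs in which $i\notin A(h-1)$. Cauchy–Schwarz and (2) give

$$
2\sum hw_i\le2\beta_i\sqrt{\textstyle\sum h}\ \sqrt{\textstyle\sum hu_i^2}\le2\beta_i\sqrt{2\gamma_iT}.
$$

Summing over $i$ gives the first term. ∎

**Lemma 3 (Number of Epochs).** *We always have $M\le\Gamma$. Suppose moreover that, for some $W,\alpha>0$, every epoch satisfies $\sum_{i\in A}w_i\le W|A|^\alpha$ for all $A\subseteq[k]$. Then*

$$
M\le\Big(\frac{WT\,\Gamma^\alpha}{\lambda k}\Big)^{1/(1+\alpha)} .
$$

*Proof.* Let the $e$-th triggered epoch have length $h_e$, and let $a_e=|A(h_e)|\ge1$. By (2), $\sum_ea_e\le\Gamma$, so $M\le\Gamma$. The trigger gives $\lambda k\le Wh_ea_e^\alpha$. By Hölder's inequality,

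$$
M\Big(\frac{\lambda k}{W}\Big)^{\frac1{1+\alpha}}\le\sum_eh_e^{\frac1{1+\alpha}}a_e^{\frac\alpha{1+\alpha}}\le T^{\frac1{1+\alpha}}\,\Gamma^{\frac\alpha{1+\alpha}}. \qquad ∎
$$

#### 4.2.2 Regret Guarantee

**Theorem 4 (Regret of Priced Graph-LinUCB).** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathsf{Reg}_T\le\widetilde O\Big(D\sqrt T+\min\big\{\lambda kD,\sqrt{\lambda kDT}\big\}\Big).
$$

*Proof.* Lemma 3 with $W=\alpha=1$ gives $\lambda kM\le\min\{\lambda k\Gamma,\sqrt{\lambda k\Gamma T}\}$. The same expression bounds $\lambda k$, because $\Gamma\ge k$ and $\lambda\le T$. Now apply Lemma 2. ∎

## 5 Exploiting Graph Structure

By Lemma 3, there are fewer epochs if no state leaves many criteria uncertain at once. Sparsity makes this cheap to arrange, since reproducing the value of $\phi_i$ at any state requires moving only $\mathcal N(i)$.

### 5.1 Local Calibration

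Each neighborhood meets at most $\Delta^2-1$ others. Greedy coloring therefore partitions $[k]$ into at most $\Delta^2$ classes, each with pairwise disjoint neighborhoods.

**Algorithm 2 (Calibration with parameter $n>0$).** Run the following stages, stopping if the horizon is reached. Coordinates not mentioned keep their values.

1. *Individual uncertainty.* Take the classes in turn. Let $A$ be the set of members $i$ of the class with $\max_su_i(s)^2>\Delta^2/n$. While $A$ is nonempty, set the coordinates in $\mathcal N(i)$ to a maximizer of $u_i$ for every $i\in A$, play for $\lceil n/\Delta^2\rceil$ rounds, and recompute $A$.
2. *Joint uncertainty.* While some state $s$ and nonempty set $A\subseteq[k]$ satisfy $u_i(s)^2>k/(n|A|)$ for all $i\in A$, copy the coordinates of $s$ on $\bigcup_{i\in A}\mathcal N(i)$ and play for $\lceil n|A|/k\rceil$ rounds.

**Lemma 5 (Cost and Effect of Calibration).** *Algorithm 2 incurs regret at most $8kn\gamma+\lambda k\Delta\gamma$. At all times after it finishes, every state $s$ and every set $A\subseteq[k]$ satisfy*

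$$
\sum_{i\in A}u_i(s)\le\frac{\min\{\Delta|A|,\ 2\sqrt{k|A|}\}}{\sqrt n}. \tag{3}
$$

*Proof.* Each completed step at least doubles $\det V_i$ for every $i$ in its set $A$. At most one step is cut short by the horizon. By (2), criterion $i$ takes part in at most $\gamma_i$ steps. The total distance moved is thus at most $\sum_i|\mathcal N(i)|\gamma_i\le k\Delta\gamma$.

Since $u_i\le1$, a step of Stage 1 requires $n/\Delta^2>1$, and so lasts at most $2n/\Delta^2$ rounds. Within a class the sets $A$ are nested, so the class has at most $\gamma$ steps. Stage 1 therefore lasts at most $2n\gamma$ rounds.

Likewise, a step of Stage 2 requires $n|A|/k>1$ and lasts at most $2n|A|/k$ rounds. The sizes $|A|$ sum to at most $k\gamma$, so Stage 2 also lasts at most $2n\gamma$ rounds. The excess loss in each round is at most $2k$. This proves the regret bound.

After Stage 1, $u_i(s)\le\Delta/\sqrt n$ for all $i$ and $s$. After Stage 2, the $j$-th largest of $u_1(s),\dots,u_k(s)$ is at most $\sqrt{k/(nj)}$, since otherwise the $j$ largest would form an admissible set $A$. Summing over $j\le|A|$ gives (3). ∎

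### 5.2 Main Regret Guarantee

Define

$$
r_1=\lambda k\gamma,\qquad r_2=(\lambda\beta^2\gamma^2)^{1/4}\sqrt T,\qquad r_3=(\lambda\Delta\beta\gamma^{3/2}T)^{2/5},\qquad r=\min\{r_1,r_2,r_3\}.
$$

The *calibrated algorithm* first runs Algorithm 2 with $n=r/\gamma$ if $\lambda\Delta^2d\le T$, and skips it otherwise. It then runs Algorithm 1.

**Theorem 6 (Regret of the Calibrated Algorithm).** *For every graph and all feature maps, with probability at least $1-\delta$,*

$$
\mathsf{Reg}_T\le\widetilde O\Big(\sqrt T\sum_{i=1}^kd_i+k\,\mathsf{Loc}+k\,\mathsf{Glob}\Big).
$$

*With $\delta=1/(2T)$, the same bound holds in expectation.*

*Proof.* If $\lambda\Delta^2d>T$, then $\mathsf{Loc}=\sqrt{\lambda dT}$, and Theorem 4 gives the claim.

Otherwise $\mathsf{Loc}=\lambda\Delta d$. Since $w_i\le\beta u_i$, inequality (3) lets us apply Lemma 3 with

$$
(W,\alpha)=\big(2\beta\sqrt{k/n},\ \tfrac12\big)\qquad\text{and}\qquad(W,\alpha)=\big(\beta\Delta/\sqrt n,\ 1\big).
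$$

Using $\Gamma\le k\gamma$ and $n=r/\gamma$, we obtain

$$
\lambda M\le\min\Big\{\lambda k\gamma,\Big(\frac{4\lambda\beta^2\gamma T^2}{n}\Big)^{1/3},\Big(\frac{\lambda\beta\Delta\gamma T}{\sqrt n}\Big)^{1/2}\Big\}
=\min\Big\{r_1,\Big(\frac{4r_2^4}{r}\Big)^{1/3},\Big(\frac{r_3^5}{r}\Big)^{1/4}\Big\}.
$$

Whichever $r_j$ equals $r$, the corresponding term is at most $2r$. On $\mathcal E$, Lemmas 2 and 5 now give

$$
\mathsf{Reg}_T\le3\sqrt T\sum_i\beta_i\sqrt{\gamma_i}+6\lambda k\Delta\gamma+18kr .
$$

Since $\beta^2$ and $\gamma$ are $\widetilde O(d)$, we have $r=\widetilde O(\mathsf{Glob})$.

The bounds on movement hold whether or not $\mathcal E$ occurs. Failure of $\mathcal E$ therefore adds at most $2kT\delta$ to the expectation. ∎

## 6 Minimax Lower Bound

Throughout this section the noise is independent and standard Gaussian, and $c$ denotes positive universal constants.

**Theorem 7 (Minimax Lower Bound).** *Let $3\le\Delta\le k$, $d\ge2$, $\lambda>0$ and $T\ge1$. Suppose that, for some $\kappa\ge1$,*

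$$
d\le\kappa\max\Big\{\Delta,\ \frac{\mathsf{Glob}}{\lambda d}\Big\}. \tag{4}
$$

*Then there are a graph and $C^\infty$ feature maps as in Section 3 such that every learner has, for some parameters,*

$$
\mathbb E[\mathsf{Reg}_T]\ge\frac{c_\kappa}{\log(2dT)}\;k\min\big\{T,\ d\sqrt T+\mathsf{Loc}+\mathsf{Glob}\big\},
$$

*where $c_\kappa>0$ depends only on $\kappa$.*

Condition (4) holds for all $k,\lambda,T$ when $d=O(\Delta)$. This covers bounded $d$, as well as the dimension of the pairwise quadratic basis of CMM. For arbitrary $d$, it holds with $\kappa=1$ when $k\ge d$ and $T\ge\lambda^{3/2}d^3$.

**Blocks.** A *block* is a graph with feature maps and a prior on its parameters. Its *value* is the infimum over learners of the expected regret under that prior, with the first move free.

Place independent blocks on disjoint vertex sets, and give the remaining vertices zero features. The loss, its minimum and the movement cost are then sums over blocks. For any one block, the parameters and noise of the others act as private randomization. The expected regret is therefore at least the sum of the values. In particular, copies of a block with $\ell\le k$ vertices and value $\ell v$ force regret at least $kv/2$.

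We construct one block for each term in Theorem 7.

### 6.1 Estimation and Local Movement

**Lemma 8 (Single-Vertex Block).** *There is a block with one vertex, dimension at most $d$, and value at least $c\min\{T,d\sqrt T\}$.*

*Proof.* Consider the linear bandit with action set $[-1,1]^p$, standard Gaussian noise, and parameter uniform on $\{\pm T^{-1/2}\}^p$. Every learner has expected regret at least $e^{-2}p\sqrt T/8$ (Lattimore and Szepesvári, 2020, Theorem 24.1, whose proof bounds this average).

Take $p=\min\{d,\lfloor\sqrt T\rfloor\}$. Let $\phi$ be $p^{-1/2}$ times a smooth curve in the cube through all its vertices, and multiply the parameter by $-\sqrt p$. The resulting parameter has norm $p/\sqrt T\le1$, and all optimal actions remain available. ∎

The other two blocks encode labels as distant states. Let $Q=15^4$.

**Lemma 9 (Separated Labels).** *Let $\Omega$ be a set of at most $e^{2\ell}$ labels. There are $C^\infty$ functions $b_{v,\omega}\colon[0,1]\to[0,1]$, for $v\in[\ell]$ and $\omega\in\Omega$, each attaining the value $1$, with the following properties. Say that $v$ shows $\omega$ in $s$ if $b_{v,\omega}(s_v)>0$.*

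1. *A vertex shows at most one label.*
2. *If at least $3\ell/4$ vertices show $\omega$ in $s$, and at least $3\ell/4$ show $\omega'\ne\omega$ in $s'$, then $\|s-s'\|_1\ge\ell/(8Q)$.*

*Proof.* We use the Gilbert–Varshamov argument. At most $2^\ell Q^{3\ell/4}$ words of $\{0,\dots,Q-1\}^\ell$ lie within Hamming distance $3\ell/4$ of a given word. Greedy selection thus yields at least $(15/2)^\ell\ge e^{2\ell}$ words at pairwise distance at least $3\ell/4$.

Assign a distinct word $a(\omega)$ to each label. Let $b_{v,\omega}$ be a bump supported in $[a_v(\omega)/Q,\ (a_v(\omega)+\frac12)/Q]$, with disjoint supports for different labels.

In the second claim, at least $\ell/4$ vertices show $\omega$ in $s$, show $\omega'$ in $s'$, and satisfy $a_v(\omega)\ne a_v(\omega')$. Each contributes at least $1/(2Q)$ to the distance. ∎

**Lemma 10 (Clique Block).** *For $2\le p\le e^\ell$, there is a block on an $\ell$-clique with dimension $p$ and value at least $c\,\ell\min\{T/\ell,\ \lambda\ell p\}$.*

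*Proof.* Take $\Omega=[\ell]\times[p]$, and set $g_\omega(s)=\prod_vb_{v,\omega}(s_v)$ and $\phi_i=(g_{(i,j)})_{j\le p}$. Draw $\omega^*=(i^*,j^*)$ uniformly. Let $\theta_{i^*}=-e_{j^*}$, and let all other parameters be zero. Then $L=-g_{\omega^*}$ and $\min L=-1$.

Say that round $t$ *visits* $\omega$ if $g_\omega(s_t)>0$. Consider the run with the same noise and randomization but with all parameters zero, and list the labels in order of first visit. With probability at least $1/2$, $\omega^*$ is not among the first $m=\lfloor\ell p/2\rfloor$ entries.

The two runs choose the same states up to and including the first visit to $\omega^*$. On the event above, the learner therefore either never visits $\omega^*$, which costs $T$, or visits at least $m+1$ labels. By Lemma 9, the latter costs at least $\lambda m\ell/(8Q)$. ∎

### 6.2 Global Movement

The last block hides one valuable criterion among many. To examine a criterion, the learner must either move most of the block or pay for disagreement between neighbors in every round. The following lemma, proved in Appendix A, makes each examination expensive.

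An *experiment* has a random seed $U$, independent of the parameter $\vartheta\in\mathbb R^p$ and of the noise. For $t\le T$, it chooses $z_t\in\mathbb R^p$ as a function of $(U,y_1,\dots,y_{t-1})$ and observes $y_t=\varepsilon\langle z_t,\vartheta\rangle+\eta_t$. Write $\mathbb P_\pi$ for its law when $\vartheta\sim\pi$, and set

$$
J=\log\det\Big(I+\frac{\varepsilon^2}{p}\sum_tz_tz_t^\top\Big).
$$

**Lemma 11 (Hidden Optimal Value).** *There is a universal $c_0>0$ such that the following holds for every $p\ge1$. There are a subset $X\ni0$ of the unit ball of $\mathbb R^p$ with $|X|\le e^p$, and distributions $\pi_0,\pi_1$ on that ball, such that:*

1. *Almost surely, $\max_{x\in X}\langle x,\vartheta\rangle$ is at most $1/8$ under $\pi_0$ and at least $1/4$ under $\pi_1$.*
2. *For every experiment, and every event $E\subseteq\{J\le c_0p\}$ determined by $(U,y_1,\dots,y_T)$, we have $\mathbb P_{\pi_1}(E)\ge\mathbb P_{\pi_0}(E)-1/4$.*

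**The Graph.** Let $\mathcal T$ be a tree whose neighborhoods have size at most $B$. Replace each node by a *layer*, which is a $q\times q$ array of vertices. Within a layer, join vertices that share a row or a column. Between adjacent layers, join vertices in the same position.

The resulting graph $\mathcal T_q$ has $\ell=q^2|\mathcal T|$ vertices, and its neighborhoods have size at most $2(q-1)+B$. Note that $\mathcal T_1=\mathcal T$.

**Lemma 12 (Coupled Block).** *Let $\ell\ge8$, $1\le p\le\ell$ and $0<\varepsilon\le1/(16B)$. There is a block on $\mathcal T_q$ with dimension $p+1$ and value at least*

$$
c\,\ell\min\Big\{\frac{\lambda\ell p}{\log(1+T)},\ \frac{q^2p^2}{B\varepsilon^2},\ \frac{\varepsilon T}{\ell}\Big\}.
$$

*Proof.* **Part (a): Construction.** Take $X$ from Lemma 11, and apply Lemma 9 to $\Omega=[\ell]\times X$, which has size at most $e^{2\ell}$. Define

$$
g_{v,\omega}(s)=\prod_{v'\in\mathcal N(v)}b_{v',\omega}(s_{v'}),\qquad z_v(s)=\sum_{x\in X}g_{v,(v,x)}(s)\,x,
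$$

$$
\phi_v(s)=\Big(1-\sum_\omega g_{v,\omega}(s),\ z_v(s)\Big),\qquad\theta_v=\big(\tfrac12,\ -\varepsilon\vartheta_v\big).
$$

For each $v$, at most one $g_{v,\omega}(s)$ is nonzero, so $\|\phi_v\|_2\le1$. Also $\|\theta_v\|_2\le1$.

Under $\mathbb P_0$, the $\vartheta_v$ are independent with law $\pi_0$. Under $\mathbb P_i$, for $i\in[\ell]$, the law of $\vartheta_i$ is changed to $\pi_1$. The prior gives weight $1/2$ to $\mathbb P_0$ and weight $1/(2\ell)$ to each $\mathbb P_i$.

A state with $b_{v,(i,x)}(s_v)=1$ for all $v$ has loss $-\varepsilon\langle x,\vartheta_i\rangle$. Hence $\min L\le0$ always, and $\min L\le-\varepsilon/4$ under $\mathbb P_i$.

**Part (b): Structure of states.** Call $v$ *satisfied*, with label $\omega$, if $g_{v,\omega}(s)>0$. Call it *active* if this label has the form $(v,x)$. An unsatisfied vertex has loss $1/2$, an active vertex has loss at least $-\varepsilon$, and all other vertices have nonnegative loss.

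Satisfied vertices with intersecting neighborhoods have the same label. This applies to any two satisfied vertices of one layer, so each layer has at most one active vertex.

Call a layer *good* if at least three quarters of its vertices are satisfied, and *bad* otherwise. Two adjacent good layers have a position satisfied in both, so their labels agree. Each connected component of good layers thus carries one label and has at most one active vertex.

Call a state *regular* if all layers are good. A regular state has at most one active vertex, and at least $3\ell/4$ vertices show its label.

If instead there are $j\ge1$ bad layers, the good layers form at most $(B-1)j$ components. At most $Bj$ vertices are then active, and

$$
L(s)\ge\frac{jq^2}{8}-\varepsilon Bj\ge\frac{jq^2}{16}\ge\frac{q^2}{16B}\cdot\#\{\text{active vertices}\}. \tag{5}
$$

**Part (c): Cost of information.** Let $H_i$ and $n_i$ count the regular and the irregular rounds, respectively, in which $i$ is active. Let $m_i$ be the number of distinct labels in those $H_i$ regular rounds. Let $i_0$ be the first vertex that is active in a regular round, with $i_0=0$ if there is none. By Lemma 9 and (5), every run satisfies

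$$
\mathsf{Reg}_T\ge\frac{\lambda\ell}{8Q}\sum_{i\ne i_0}m_i+\frac{q^2}{16B}\sum_in_i .
$$

Let $J_i$ be the quantity $J$ for the vectors $z_i(s_t)$. These vanish unless $i$ is active. The regular rounds contribute a matrix of rank at most $m_i$ and operator norm at most $T$. For positive semidefinite $A,A'$ we have $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Therefore

$$
J_i\le m_i\log(1+T)+\varepsilon^2n_i/p .
$$

Combining the last two displays gives

$$
\sum_{i\ne i_0}J_i\le\frac{p\,\mathsf{Reg}_T}{\rho},\qquad\text{where }\ \rho=\min\Big\{\frac{\lambda\ell p}{8Q\log(1+T)},\ \frac{q^2p^2}{16B\varepsilon^2}\Big\}. \tag{6}
$$

**Part (d): Change of measure.** If $\mathbb E_0[\mathsf{Reg}_T]\ge c_0\rho\ell/4$, we are done. Assume otherwise, and let $E_i=\{J_i\le c_0p,\ H_i\le T/2\}$.

Since $\sum_iH_i\le T$, at most one index has $H_i>T/2$. By (6), at most $2+\mathsf{Reg}_T/(c_0\rho)$ of the events $E_i$ fail. Hence

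$$
\sum_i\mathbb P_0(E_i)\ge\ell-2-\ell/4\ge\ell/2 .
$$

Fix $i$. After subtracting a known term and changing sign, the observations of criterion $i$ form an experiment with $z_t=z_i(s_t)$. Its seed consists of the learner's randomization and the parameters and noise of the other criteria. Lemma 11 gives $\mathbb P_i(E_i)\ge\mathbb P_0(E_i)-1/4$. Thus $\frac1\ell\sum_i\mathbb P_i(E_i)\ge1/4$.

Under $\mathbb P_i$, every round not counted by $H_i$ has loss at least $-\varepsilon/8$, and so has excess loss at least $\varepsilon/8$. On $E_i$ the regret is therefore at least $\varepsilon T/16$. We conclude that $\frac1\ell\sum_i\mathbb E_i[\mathsf{Reg}_T]\ge\varepsilon T/64$. ∎

### 6.3 Proof of Theorem 7

Write $G=\mathsf{Glob}$ and $\ell_0=G/(\lambda d)\le k$. The symbol $\gtrsim$ hides constants that depend only on $\kappa$.

**Case 1: $\lambda\le d$.** Both $\mathsf{Loc}$ and $G$ are at most $d\sqrt T$, so Lemma 8 suffices.

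**Case 2: $\lambda>d$ and $\ell_0\le6\Delta$.** Here $G\le\min\{6\lambda\Delta d,\sqrt{\lambda dT}\}\le6\,\mathsf{Loc}$. By (4), $d\le6\kappa\Delta$. Set

$$
p=\min\{d,\Delta\},\qquad\ell_1=\frac{\mathsf{Loc}}{\lambda d},\qquad\ell=\lceil\max\{\ell_1,\log p\}\rceil\le\Delta .
$$

Then $\lambda\ell p\gtrsim\mathsf{Loc}$. Moreover, $\ell\le2\max\{\ell_1,\log(2d)\}$ and $T/\ell_1=\lambda dT/\mathsf{Loc}\ge\mathsf{Loc}$. Copies of the block of Lemma 10 thus force regret $\gtrsim k\min\{T,\mathsf{Loc}\}/\log(2d)$. The better of this construction and that of Lemma 8 proves the claim.

**Case 3: $\lambda>d$ and $\ell_0>6\Delta$.** Here $\mathsf{Loc}\le G$. By (4), $d\le\kappa\ell_0$. Let

$$
q=\Big\lfloor\min\Big\{\frac{\Delta-1}{2},\sqrt{\ell_0}\Big\}\Big\rfloor\ge\frac14\min\{\Delta,\sqrt{\ell_0}\}.
$$

Let $\mathcal T$ be a path with $\lfloor\ell_0/q^2\rfloor$ nodes, and take $B=3$. The neighborhoods of $\mathcal T_q$ have size at most $2q+1\le\Delta$, and $9\le\ell_0/2\le\ell\le\ell_0$. Choose

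$$
p=\min\{d-1,\ell\}\gtrsim d,\qquad\varepsilon=\frac{G^2}{48\lambda dT}\le\frac1{48}\sqrt{\frac d\lambda}\le\frac1{48}.
$$

Then $\lambda\ell p\gtrsim G$ and $\varepsilon T/\ell\ge G/48$. Finally, by the definition of $G$,

$$
\frac{q^2p^2}{\varepsilon^2}\gtrsim\min\{\Delta^2,\ell_0\}\,\frac{\lambda^2d^4T^2}{G^4}=\min\Big\{\frac{(\lambda\Delta d^2T)^2}{G^4},\ \frac{\lambda d^3T^2}{G^3}\Big\}\ge G .
$$

Copies of the block of Lemma 12 thus force regret $\gtrsim kG/\log(2dT)$. The better of this construction and that of Lemma 8 completes the proof. ∎

### 6.4 Connected Graphs of Bounded Degree

**Corollary 13 (Minimax Regret on Every Connected Graph).** *Fix $d\ge2$ and $\Delta\ge3$. On every connected graph with $k$ vertices and neighborhoods of size at most $\Delta$, the minimax regret for worst-case features of dimension at most $d$ is*

$$
\widetilde\Theta\Big(k\min\Big\{T,\ \sqrt T+\lambda+\min\{\lambda k,(\lambda T)^{2/5}\}\Big\}\Big),
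$$

*with constants that depend only on $d$ and $\Delta$.*

*Proof.* The upper bound follows from Theorem 6 and the option of never moving.

Features may ignore edges, so blocks can be placed on subgraphs. Lemma 8 gives the lower bound $ck\sqrt T$. Lemma 10 with $\ell=1$ and $p=2$ gives $ck\min\{T,\lambda\}$.

It remains to treat $R=\min\{\lambda k,(\lambda T)^{2/5}\}$, and we may assume $R\ge\max\{1,8\lambda\}$. Put $\ell_0=\lceil R/\lambda\rceil\in[8,k]$. Root a spanning tree, and repeatedly detach a minimal descendant subtree with at least $\ell_0$ vertices. Each piece has between $\ell_0$ and $\Delta\ell_0$ vertices. Fewer than $\ell_0$ vertices remain, so the pieces cover at least $k/2$ vertices.

Apply Lemma 12 to each piece with $q=p=1$, $B=\Delta$ and $\varepsilon=1/(16\Delta\sqrt R)$. Up to constants, its three terms are $R/\log(1+T)$, $R$, and $\lambda T/R^{3/2}\ge R$. ∎

**Comparison to Asynchronous Updates.** Take a path with $d=2$, $\lambda=\sqrt T$ and $k=\lceil T^{1/10}\rceil$. The minimax regret is $\widetilde\Theta(kT^{3/5})$, whereas $kd\sqrt T+\lambda\Delta kd=O(k\sqrt T)$. No algorithm can therefore attain the asynchronous bound of CMM in the general model, even with smooth features. An additional assumption is necessary for that bound.

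## 7 Limitations

First, the guarantees are statistical. Like LazyGraphLinUCB, our algorithm optimizes non-convex sums of local functions. Stage 2 of the calibration is also of this form: for each $j$, it maximizes $\sum_i\mathbf 1\{u_i(s)^2>k/(nj)\}$. Second, our algorithm uses the values of $\lambda$ and $T$. Third, the lower bounds use smooth but steep features, and particular bases may admit smaller regret. Finally, Theorem 6 holds for all parameters, but we prove its optimality only under the hypotheses of Theorem 7. The exact dependence on $d$ when condition (4) fails remains open.

## 8 Conclusion

We improved the movement term for graph-structured linear bandits from $\lambda k^2d$ to $k(\mathsf{Loc}+\mathsf{Glob})$, and proved the resulting rate optimal up to logarithmic factors when $d=O(\Delta)$. For bounded dimension and degree, the statistical rate $\widetilde O(k\sqrt T)$ is attainable at every system size as long as $\lambda\le T^{1/4}$, and this exponent cannot be increased. By comparison, (1) gives that rate only for $\lambda$ up to order $\sqrt T/k$. Natural next questions are efficient implementations and sharp rates for specific feature families.

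## Appendix A: Proof of Lemma 11

We use the following uniform law of large numbers (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension $v$ and $N$ independent samples, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{v/N}$, with $C$ universal.

We apply it to the sets $\{f>0\}$, where $f$ is a polynomial of degree at most two on $\mathbb R^p$. These are homogeneous halfspaces in the monomials, so their VC dimension is at most $(p+1)^2$.

Parts (a) and (b) prove the lemma for all $p\ge p_0$, where $p_0$ is a universal constant, and for any $c_0\le1/512$. Part (c) treats $p<p_0$.

**Part (a): Construction.** Let $\nu_0=\mathsf N(0,I_p)$ and $N=\lceil e^{p/64}\rceil$. By the result above, there are nonzero points $\xi_1,\dots,\xi_N$ whose empirical measure $\nu_1$ satisfies

$$
|\nu_1(f>0)-\nu_0(f>0)|\le\zeta:=C(p+1)e^{-p/128} \tag{7}
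$$

for every such polynomial $f$. Let $X=\{0\}\cup\{\xi_j/\|\xi_j\|_2:j\le N\}$. Then $|X|\le e^p$ for large $p$. Put $\vartheta=\xi/(2\sqrt p)$ and define the two priors as follows.

- $\pi_0$ is the law of $\vartheta$ when $\xi\sim\nu_0$ is conditioned on $\|\xi\|_2\le2\sqrt p$ and $\max_{x\in X}\langle x,\xi\rangle\le\sqrt p/4$.
- $\pi_1$ is the law of $\vartheta$ when $\xi\sim\nu_1$ is conditioned on $\sqrt p/2\le\|\xi\|_2\le2\sqrt p$.

Both priors are supported on the unit ball, and the first claim holds by construction.

By Chebyshev's inequality and the Gaussian tail bound, the first conditioning removes mass at most $O(1/p)+Ne^{-p/32}$. By (7), the second removes mass at most $O(1/p)+2\zeta$. Both tend to zero as $p$ grows. It therefore suffices to show that

$$
\mathbb P_{\nu_1}(E)\ge\mathbb P_{\nu_0}(E)-o(1)
$$

uniformly over experiments and events $E$, where the subscript now gives the law of $\xi$.

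**Part (b): Comparison of the mixtures.** Let $\mathbb P^\circ$ be the law of the transcript $(U,y_1,\dots,y_T)$ when $\xi=0$. Given $\xi$, the transcript has density

$$
F(\xi)=\exp\Big(\sum_t\Big[\frac{\varepsilon y_t\langle z_t,\xi\rangle}{2\sqrt p}-\frac{\varepsilon^2\langle z_t,\xi\rangle^2}{8p}\Big]\Big)
$$

with respect to $\mathbb P^\circ$. For each fixed transcript, $\log F$ is a quadratic polynomial in $\xi$. Thus (7) applies to every set $\{F>a\}$, however the queries were chosen.

Let $\bar F=\int F\,d\nu_0$ and $K=e^{p/256}$. Then

$$
\int F\,d\nu_1\ge\int_0^{K\bar F}\nu_1(F>a)\,da\ge\int\min\{F,K\bar F\}\,d\nu_0-\zeta K\bar F .
$$

Use $\min\{F,K\bar F\}\ge F-F\,\mathbf 1\{F>K\bar F\}$, and integrate over $E$ with respect to $\mathbb P^\circ$. This gives

$$
\mathbb P_{\nu_1}(E)\ge\mathbb P_{\nu_0}(E)-\mathbb P_{\nu_0}\big(E\cap\{F(\xi)>K\bar F\}\big)-\zeta K, \tag{8}
$$

where the subtracted probability refers to the joint law of $\xi$ and the transcript. The last term is $\zeta K=C(p+1)e^{-p/256}=o(1)$.

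Under $\nu_0$, the posterior of $\xi$ is Gaussian, with some mean $\widehat\xi$ and with precision $\Lambda=I+\frac{\varepsilon^2}{4p}\sum_tz_tz_t^\top$. The ratio $F/\bar F$ is the posterior density divided by the prior density. Hence

$$
\log\frac{F(\xi)}{\bar F}=\frac12\log\det\Lambda+\frac12\|\xi\|_2^2-\frac12\|\xi-\widehat\xi\|_\Lambda^2 .
$$

On $E$, the first term is at most $J/2\le p/1024$. Both squared norms have the $\chi^2_p$ distribution: the first by the choice of prior, and the second conditionally on the transcript. By Chebyshev's inequality, both lie within $p/1024$ of $p$, except with probability $O(1/p)$. When they do, and $E$ occurs, the display is at most $p/512<\log K$.

The subtracted probability in (8) is therefore $O(1/p)$. This proves the second claim for $p\ge p_0$.

**Part (c): Small dimensions.** For $p<p_0$, take $X=\{0,e_1\}$, and let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $e_1/4$. The first claim is immediate. Choose $c_0\le1/512$ small enough that $p_0(e^{c_0p_0}-1)\le1$. On $E$ we then have

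$$
\varepsilon^2\sum_t\langle z_t,e_1\rangle^2\le p(e^J-1)\le1 .
$$

Modify the experiment so that it queries $0$ from the first round in which the running value of the left side would exceed $1$. The densities of the transcripts in $E$ are unchanged under both priors.

In the modified experiment, the chain rule bounds the Kullback–Leibler divergence between the two laws by $1/32$. Pinsker's inequality gives $|\mathbb P_{\pi_1}(E)-\mathbb P_{\pi_0}(E)|\le1/8$. ∎
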